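# Sharp Quasi-Polynomial Lower Bounds for Multivariate Quantile Slice Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate quantile slice sampler of Heiner, Johnson, Christensen and Dahl is uniformly ergodic when its importance ratio is bounded, but the guaranteed rate can deteriorate exponentially in the dimension $D$. We study how far this guarantee can be improved. For a product of $D$ copies of a fixed target with separated support, and a fixed product pseudo-target that bridges the separation, no polynomial mixing bound is possible. When the importance ratio is also bounded and satisfies a regularity condition, the warm-start mixing time is $D^{\Theta(\log\log D)}$, and we identify it up to a factor $D^{o(1)}$. We next allow dependent targets whose transformed log-density has partial derivatives bounded by $L$ and Hessian bounded by $L^2$. For $(\log D)^2\le L\le D$, the worst-case loss in spectral gap relative to Gibbs sampling is $L^{(1+o(1))\log_2(DL^2)}$. Finally, we construct one fixed marginal for which the original exponential bound on the spectral gap is asymptotically exact.

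## 1 Introduction

The hyperrectangle procedure of Neal (2003) updates a whole vector with one slice variable. It proposes uniformly from a box and, after each rejection, cuts every axis of the box at the rejected point. Heiner et al. (2024) apply the procedure after mapping the state to the unit hypercube with the distribution functions of an approximation, or *pseudo-target*. The density $H$ of the transformed state is the normalized importance ratio. The proof of their Proposition 3 shows that the resulting kernel $K$ satisfies

$$K(x,\cdot)\ \ge\ \Pi(\cdot)/\sup H, \tag{1}$$

where $\Pi$ has density $H$. If each of $D$ independent coordinates carries a fixed approximation error, the constant in (1) is exponentially small. The bound uses only the first proposal, so one may hope that shrinkage does much better.

Separated support is a natural test. Heiner et al. illustrate univariate shrinkage on the set $A=(0,a)\cup(b,1)$, where the chain changes intervals with constant probability. For the uniform distribution on $A^D$, ideal slice sampling needs one iteration, and coordinatewise quantile slice sampling needs $O(\log D)$ sweeps. We show that the hyperrectangle sampler needs

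$$D^{(1+o(1))\log\log D/\log(3/2)}$$

iterations from a warm start, and that this many suffice. A proposal is rarely acceptable before order $\log D$ cuts have been made. The chance that a given axis still spans $(a,b)$ after $n$ cuts is about $1/n!$, up to an exponential factor. These two effects together give the quasi-polynomial rate.

Earlier quantitative work on shrinkage concerns lines and circles. Łatuszyński and Rudolf (2024) and Power et al. (2024) compare hybrid and ideal slice samplers, including stepping out and shrinkage on bimodal targets. Campbell (2026) computes the cost of shrinkage when slices are intervals. Marco and Tokdar (2026) prove a lower bound of order $\sqrt D/(\log D)^2$ for elliptical slice sampling with a misspecified Gaussian scale. For hyperrectangles, Neal (2003) observed that some axes may be shrunk needlessly, but we know of no previous superpolynomial lower bound for this effect, nor of an upper bound beyond (1). For random-walk Metropolis on fixed smooth product targets, the familiar cost of updating all coordinates together is of order $D$ (Roberts et al., 1997).

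Section 2 gives the exact law of every shrinkage proposal and compares the sampler with Metropolis chains built from these laws. Section 3 treats separated support. Section 4 finds the worst-case loss relative to Gibbs sampling for smooth targets with arbitrary dependence. Section 5 shows that (1) can be asymptotically exact, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Shrinkage on the unit hypercube

Throughout, $H$ is a lower semicontinuous probability density on $(0,1)^D$. From a state $x$, the sampler draws $v\sim\mathrm{Unif}(0,H(x))$ and takes the hypercube as its first box. It draws $z$ uniformly from the box and returns $z$ if $H(z)>v$. Otherwise it cuts each axis $d$ at $z_d$, keeps the side containing $x_d$, and repeats. If the target and pseudo-target both have independent components, then $H(x)=\prod_d h_d(x_d)$ for univariate densities $h_d$.

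We write
$$\mathcal E(f)=\tfrac12\iint (f(x)-f(y))^2\,\Pi(dx)K(x,dy),\qquad \operatorname{gap}(K)=\inf_f \frac{\mathcal E(f)}{\operatorname{Var}_\Pi f}.$$
For fixed $W\ge1$ and $\varepsilon\in(0,1/4]$, the *warm-start mixing time* $T$ is the least $t$ such that $\|\mu K^t-\Pi\|_{\rm TV}\le\varepsilon$ for every distribution $\mu\le W\Pi$. Logarithms are natural unless a base is shown.

### 2.1 The law of a proposal

Run univariate shrinkage from $x\in(0,1)$ and reject everything. Call the resulting points $Z_0,Z_1,\dots$ the *free proposals*, and let $m_n(x,\cdot)$ be the density of $Z_n$. For $x\ne y$ define
$$r(x,y,\varphi)=\Big|\sqrt{y(1-x)}-e^{i\varphi}\sqrt{x(1-y)}\Big|^2\in(0,1],\qquad \tau(x,y)=-\log r(x,y,0).$$
Equivalently, $\tau(x,y)=-2\log\sin\omega$, where $\omega=|\arcsin\sqrt y-\arcsin\sqrt x|$. We call $\omega$ the *angular distance*. Note that $\tau$ decreases as the points move apart.

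For a univariate density $h$, the approximation error that remains after $n$ cuts is measured by
$$\delta_n(h)=\tfrac12\iint m_n(x,y)\big(\sqrt{h(x)}-\sqrt{h(y)}\big)^2dx\,dy.$$
In particular, $\delta_0(h)=1-(\int\sqrt h)^2$. The integral $\int\sqrt h$ is the Hellinger affinity between target and pseudo-target, so $\delta_0(h)=0$ only for an exact approximation.

**Proposition 1.** *The density $m_n$ is symmetric, and*
$$m_n(x,y)=\frac1{\pi\, n!}\int_0^\pi\big(-\log r(x,y,\varphi)\big)^n d\varphi\ \le\ \frac{\tau(x,y)^n}{n!}. \tag{2}$$
*For every density $h$, the sequence $\delta_n(h)$ is nonincreasing and $\delta_n(h)\ge2^{-n}\delta_0(h)$.*

The same random intervals occur in purely random forests. Arlot and Genuer (2014) study their moments, and Scornet (2016) computes the probability that a point shares its interval with an endpoint. Our derivation counts records, a standard device for random search trees (Devroye, 1988).

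### 2.2 Relation to Metropolis samplers

When acceptance is ignored, the axes shrink independently. The $n$th free proposal in $D$ dimensions therefore has density $M_n(x,y)=\prod_d m_n(x_d,y_d)$. Put
$$J_n(x,y)=M_n(x,y)\min\{H(x),H(y)\},\qquad \mathcal E_n(f)=\tfrac12\iint J_n(x,y)(f(x)-f(y))^2dx\,dy.$$
This is the Dirichlet form of the Metropolis chain with proposal $M_n$.

**Proposition 2.** *The kernel $K$ is reversible and positive semidefinite. Moreover,*
$$\Pi(dx)K(x,dy)\le\sum_{n\ge0}J_n(x,y)\,dx\,dy,\qquad\text{and}\qquad \mathcal E(f)\ge\mathcal E_n(f)$$
*for every $n\ge0$ and $f\in L^2(\Pi)$.*

The case $n=0$ is the hybrid counterpart of the comparison with independence Metropolis–Hastings by Mira and Tierney (2002). Rudolf and Ullrich (2018) prove related orderings, and Hasenpflug et al. (2025) prove positivity for elliptical slice sampling.

## 3 Targets with separated support

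A *hole* of a univariate density $h$ is a maximal open interval that has zero mass and has positive mass on both sides. A separation in the target's support becomes a hole whenever the pseudo-target gives it positive probability, as an untruncated Student-$t$ always does.

### 3.1 A lower bound

**Proposition 3.** *Let $H=\prod_d h_d$ and $0<a<b<1$. Put $\tau=\tau(a,b)$ and $S=\{x:x_1<a\}$, and suppose that $p=\min\{\Pi(S),1-\Pi(S)\}>0$. For every integer $N\ge0$,*
$$\mathcal E(1_S)\ \le\ F_N:=\int_a^b h_1+e^{\tau}\bigg[\frac{\tau^N}{N!}+\exp\Big(-\sum_{d\ge2}\delta_N(h_d)\Big)\bigg]. \tag{3}$$
*The inverse spectral gap, the integrated autocorrelation time of $1_S$, and the mixing time $T$ for $W\ge1/p$ are each at least $p/(4F_N)$.*

*In particular, suppose that $h_1$ is fixed and has a hole $(a,b)$, and let $\Delta=\sum_{d\ge2}\delta_0(h_d)$. As $\Delta\to\infty$, all three quantities are at least $\Delta^{(1-o(1))\log_2\log\Delta}$.*

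Only one coordinate needs a hole. The others may be unimodal and well approximated. Any fixed positive error per coordinate makes $\Delta$ proportional to $D$ and rules out polynomial mixing.

### 3.2 The exact growth rate

For identically distributed coordinates, the bound from (3) is sharp under the following assumptions.

**Conditions 1.** The density is $H(x)=\prod_{d=1}^D h(x_d)$, where $h$ does not depend on $D$ and

1. $h$ is bounded, is lower semicontinuous, and has at least one hole;
2. for some $\lambda>1$ and $C<\infty$, we have $C^{-1}(n+1)^{-C}\le\lambda^n\delta_n(h)\le C(n+1)^C$ for all $n\ge 0$.

Given the first condition, the second holds with $\lambda=2$ if $\sqrt h$ is Lipschitz. It holds with $\lambda=3/2$ if $\sqrt h$ is Lipschitz on each of finitely many intervals partitioning $(0,1)$ and has at least one jump (Lemma A3).

Let $\tau_*$ be the smallest value of $\tau(a,b)$ over the holes. It is attained by a hole of greatest angular length. Let $p$ be the mass on the lighter side of that hole.

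**Proposition 4.** *Assume Conditions 1, and fix $W\ge1/p$ and $\varepsilon\in(0,1/4]$. As $D\to\infty$,*
$$T=\Big(\frac{\nu}{e\,\tau_*}\Big)^{\nu}D^{o(1)},\qquad \nu=\frac{\log D}{\log\lambda}. \tag{4}$$

Thus the regularity of $h$ determines the leading term of $\log T$, which is $\log D\log\log D/\log\lambda$. The hole of greatest angular length contributes to the next term, of order $\log D$.

### 3.3 Comparison with other samplers

Although (4) is superpolynomial, it can be far smaller than the time required by elliptical slice sampling (Murray et al., 2010) with the same pseudo-target. Let $\Phi$ be the standard normal distribution function.

**Proposition 5.** *Let $h$ satisfy part 1 of Conditions 1, and suppose that $h(x)\neq h(1-x)$ on a set of positive measure. Consider the target with density $\prod_d h(\Phi(\theta_d))$ relative to $\mathcal N(0,I_D)$. For $W\ge 1/p$, elliptical slice sampling with reference $\mathcal N(0,I_D)$ has warm-start mixing time at least $e^{c\sqrt D}$, for some $c>0$ and all large $D$.*

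Table 1 collects the results for the two-interval example. Its second row follows by applying (1) to each coordinate. Its last row holds because a proposal lands in $A^D$ with probability $|A|^D$.

| Sampler | Warm-start mixing time |
|---|---|
| Ideal slice | $1$ |
| Coordinatewise quantile slice | $O(\log D)$ sweeps |
| Multivariate quantile slice | $D^{(1+o(1))\log\log D/\log(3/2)}$ |
| Elliptical slice | at least $e^{c\sqrt D}$ |
| Independence Metropolis–Hastings | at least $e^{cD}$ |

*Table 1: Mixing times with a standard Gaussian pseudo-target when $h$ is uniform on $A=(0,a)\cup(b,1)$ and $a+b\ne1$.*

## 4 Smooth targets and the cost of a joint update

We now drop independence and consider strictly positive densities. Let $\mathcal C(D,L)$ be the class of densities $H=e^U$ on $(0,1)^D$ for which $U$ is twice continuously differentiable and
$$\max_d|\partial_dU|\le L,\qquad \|\nabla^2U\|_{\rm op}\le L^2.$$
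Let $K_{\rm G}$ be the random-scan Gibbs sampler for $H$, which redraws one coordinate exactly at each step, and let $\mathcal E_{\rm G}$ be its Dirichlet form. Define
$$\Lambda(D,L)=\sup_{H\in\mathcal C(D,L)}\frac{\operatorname{gap}(K_{\rm G})}{\operatorname{gap}(K)}.$$

**Proposition 6.** *As $D\to\infty$, uniformly over $(\log D)^2\le L\le D$,*
$$\Lambda(D,L)=L^{(1+o(1))\log_2(DL^2)}. \tag{5}$$
*The upper bound holds function by function: for large $D$ and $L$ in this range, every $H\in\mathcal C(D,L)$ and $f\in L^2(\Pi)$ satisfy*
$$\mathcal E(f)\ge(e^2L)^{-n-1}\,\mathcal E_{\rm G}(f),\qquad n=\lceil\log_2(16DL^2)\rceil.$$
*The lower bound in (5) is attained by*
$$H(x)\propto\cosh\big(L(x_1-\tfrac12)\big)\exp\Big(\sum_{d\ge2}\sin(Lx_d)\Big). \tag{6}$$

At $L=D$, the worst-case loss is $D^{(3+o(1))\log_2D}$. Each marginal density of (6) is $O(L)$, so (1) shows that coordinatewise quantile slice sampling mixes on this target in $O(L\log D)$ sweeps. The superpolynomial loss is therefore caused by updating the coordinates together.

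## 5 The minorization constant can be attained

For $H=\prod_dh(x_d)$, inequality (1) gives $\operatorname{gap}(K)\ge\alpha^D$. Here $\alpha=1/\sup h$ is the area-under-the-curve criterion that Heiner et al. use to select pseudo-targets. Without further assumptions, this bound cannot be improved even by a constant factor.

**Proposition 7.** *Let $h$ be the uniform density on*
$$A=(\tfrac12,1)\cup\bigcup_{j\ge10}A_j,\qquad A_j=(2^{-j},\,2^{-j}+2^{-20j}),$$
*so that $\alpha=|A|>1/2$. For every $D$, the target $H=\prod_d h(x_d)$ satisfies*
$$\alpha^D\le\operatorname{gap}(K)\le\alpha^D+4^{-D}.$$

## 6 Discussion

In terms of the importance ratio alone, the guarantee of Heiner et al. is asymptotically exact. Under the assumptions of Proposition 4, shrinkage reduces the warm-start mixing time to a quasi-polynomial and no further. Under those of Proposition 6, the same is true of the worst-case loss relative to Gibbs sampling. In practice, (3) suggests updating a coordinate with separated modes on its own, since approximation errors elsewhere in its block accumulate and suppress its mode changes.

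The upper bound in Proposition 4 concerns warm starts and does not bound the spectral gap. Proposition 6 is a relative statement, and Gibbs sampling may itself be slow. Proposition 5 covers a Gaussian reference only. Our results on hyperrectangles concern the rule that cuts every axis after each rejection; rules that leave some axes uncut are not covered.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics* 50.

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Campbell, T. (2026). Optimal slice-adaptive tuning of hybrid slice sampling. arXiv:2609.08172.

Devroye, L. (1988). Applications of the theory of records in the study of random trees. *Acta Informatica* 26.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

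Hasenpflug, M., Telezhnikov, V. and Rudolf, D. (2025). Reversibility of elliptical slice sampling revisited. *Bernoulli* 31.

Heiner, M. J., Johnson, S. B., Christensen, J. R. and Dahl, D. B. (2024). Quantile slice sampling. arXiv:2407.12608.

Łatuszyński, K. and Rudolf, D. (2024). Convergence of hybrid slice sampling via spectral gap. *Advances in Applied Probability* 56.

Marco, N. and Tokdar, S. T. (2026). Adaptive generalized elliptical slice sampling. arXiv:2605.21659.

Mira, A. and Tierney, L. (2002). Efficiency and convergence properties of slice samplers. *Scandinavian Journal of Statistics* 29.

Murray, I., Adams, R. P. and MacKay, D. J. C. (2010). Elliptical slice sampling. *AISTATS*.

Neal, R. M. (2003). Slice sampling. *Annals of Statistics* 31.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis* 256.

Power, S., Rudolf, D., Sprungk, B. and Wang, A. Q. (2024). Weak Poincaré inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678.

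Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability* 7.

Rudolf, D. and Ullrich, M. (2018). Comparison of hit-and-run, slice sampler and random walk Metropolis. *Journal of Applied Probability* 55.

Scornet, E. (2016). Random forests and kernel methods. *IEEE Transactions on Information Theory* 62.

# Appendix

## A1 Proofs for Section 2

One random tree couples the free proposals from all starting points. Its root is the hypercube. Each box $B$ receives a uniform point $z_B$, drawn independently given $B$, and is cut at $z_B$ into $2^D$ children. The $n$th free proposal from $x$ is $z_B$ for the depth-$n$ box containing $x$. Hence, almost everywhere,
$$M_n(x,y)=\mathbb E\sum_{B\text{ of depth }n}\frac{1_B(x)1_B(y)}{|B|}. \tag{A1}$$

**Lemma A1.** *In one dimension, $\mathbb E(Z_n-x)=2^{-n}(\frac12-x)$ and $\mathbb E(Z_n-x)^2\le2^{-n}$.*

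**Proof.** Let $\ell_-$ and $\ell_+$ be the distances from $x$ to the ends of the current interval, and put $Q=\ell_-^2-\ell_-\ell_++\ell_+^2$. A uniform draw from the interval has mean displacement $(\ell_+-\ell_-)/2$ and mean squared displacement $Q/3$.

A cut selects a side with probability proportional to its length and multiplies that length by a uniform variable. The conditional means of $\ell_+-\ell_-$, $\ell_-\ell_+$ and $Q$ after the cut are therefore
$$\tfrac12(\ell_+-\ell_-),\qquad \tfrac12\ell_-\ell_+,\qquad \tfrac13Q+\tfrac12\ell_-\ell_+.$$
The first claim follows. Also $Q_0\le1$ and $\mathbb EQ_{n+1}\le\mathbb EQ_n/3+2^{-n}/8$, so $\mathbb EQ_n\le2^{-n}$ by induction. ∎

### A1.1 Proof of Proposition 1

Take a unit-rate Poisson process on $(0,1)\times(0,\infty)$. Scan its points in time order and retain those that fall in the current interval around $x$. The retained positions have the law of the free proposals.

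Let $y>x$. A point at $(y,t)$ is retained exactly when no earlier point lies in $(x,y)$. In that case, the previously retained points are the records of closeness to $x$ among earlier points in $(0,x)$, together with those among earlier points in $(y,1)$. The number of records among $j$ exchangeable continuous observations has generating function $(s)_j/j!$, where $(s)_j=s(s+1)\cdots(s+j-1)$. For $0<s\le1$, the Mecke formula gives
$$\begin{aligned}
\sum_ns^nm_n(x,y)&=\int_0^\infty e^{-t}\sum_{j,k}\frac{(s)_j(s)_k}{j!^2\,k!^2}(tx)^j(t(1-y))^k\,dt\\
&=\sum_{j,k}\frac{(s)_j(s)_k}{j!\,k!}\binom{j+k}{j}x^j(1-y)^k.
\end{aligned}$$
Now use the identities
$$\binom{j+k}{j}=\sum_l\binom jl\binom kl,\qquad \sum_j\frac{(s)_j}{j!}\binom jlx^j=\frac{(s)_l}{l!}\,x^l(1-x)^{-s-l}.$$
With $\sigma=x(1-y)/(y(1-x))<1$, they yield
$$\sum_ns^nm_n(x,y)=(y(1-x))^{-s}\sum_l\Big(\frac{(s)_l}{l!}\Big)^2\sigma^l=\frac1\pi\int_0^\pi r(x,y,\varphi)^{-s}d\varphi. \tag{A2}$$
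The last step is Parseval's identity for $(1-\sqrt\sigma e^{i\varphi})^{-s}$. Comparing coefficients proves the formula in (2) for $x<y$. Reflection gives the case $y<x$, and the formula is symmetric. The inequality in (2) holds because $r$ is smallest at $\varphi=0$.

By (A1), $\delta_n(h)=\mathbb E\sum_B\min_c\int_B(\sqrt h-c)^2$, where the sum is over depth-$n$ intervals. Refining a partition cannot increase this sum, so $\delta_n(h)$ is nonincreasing.

For the last claim we use the standard passage from contraction to a spectral bound (see Ollivier, 2009). If $x<x'$, the tree gives $Z_n(x)\le Z_n(x')$. By Lemma A1,
$$\mathbb E|Z_n(x')-Z_n(x)|=(1-2^{-n})(x'-x).$$
The self-adjoint Markov operator $P$ with kernel $m_n$ therefore contracts Lipschitz constants by $1-2^{-n}$. For Lipschitz $f$ of mean zero, $\|P^kf\|_2\le\operatorname{Lip}(f)(1-2^{-n})^k$ for every $k$. The spectral measure of $f$ is then supported in $[-(1-2^{-n}),\,1-2^{-n}]$. By density, $P$ has norm at most $1-2^{-n}$ on mean-zero functions in $L^2(0,1)$. Thus
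$$\delta_n(h)=\langle\sqrt h,(I-P)\sqrt h\rangle\ge2^{-n}\delta_0(h).\qquad∎$$

We record the other consequences of (2) that are needed below.

**Lemma A2.** *For $x\neq y$, the following hold.*

1. $\sum_nm_n(x,y)=1/|x-y|$ *and* $\tau(x,y)\le2\log(1/|x-y|)$.
2. $m_n(x,y)\ge\min(y,1-y)^n/n!$.
3. *For $0<\tau_1<\tau_2$ there is $c=c(\tau_1,\tau_2)>0$ such that $m_n(x,y)\ge c\,\tau_1^n/n!$ for all $n$ whenever $\tau(x,y)\ge\tau_2$.*

**Proof.** Expanding the definition of $r$ gives
$$r=\frac{(y-x)^2}{\big(\sqrt{y(1-x)}+\sqrt{x(1-y)}\big)^2}+4\sqrt{x(1-x)y(1-y)}\,\sin^2(\varphi/2). \tag{A3}$$
The denominator is at most $1$, and the second term is at most $\varphi^2/4$. Part 1 follows from (A3) and from (A2) at $s=1$.

For $x<y$, the coefficient of $s$ in (A2) is $m_1(x,y)=-\log(y(1-x))\ge x+1-y$. By symmetry, $m_1(x,y)\ge\min(y,1-y)$ for all $x\ne y$. Jensen's inequality in (2) gives $m_n\ge m_1^n/n!$, which proves part 2.

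For part 3, restrict the integral in (2) to $\varphi^2/4\le e^{-\tau_1}-e^{-\tau_2}$. ∎

### A1.2 Proof of Proposition 2

The output is a free proposal that lies in the slice. A point $y$ lies in the slice with probability $\min\{1,H(y)/H(x)\}$. A union bound over $n$ gives the first inequality.

Now fix $v$ and put $A=\{H>v\}$, which is open. Call a box $B$ *terminal* if $z_B\in A$ and no ancestor of $B$ has this property. The terminal boxes are disjoint. By Lemma A1 the free proposals converge to the starting point, so each $x\in A$ almost surely lies in a terminal box $B$. The sampler then returns $z_B$.

Given the points of its ancestors and the event that $B$ is terminal, $z_B$ is uniform on $A\cap B$. The shrinkage kernel $K_A$ therefore satisfies
$$\int_Af\,K_Ag=\mathbb E\sum_{B\text{ terminal}}\frac1{|A\cap B|}\int_{A\cap B}f\int_{A\cap B}g.$$
This form is symmetric and positive semidefinite.

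Put $V(B)=\min_c\int_{A\cap B}(f-c)^2$. The sum of $V$ over disjoint sub-boxes of $B$ is at most $V(B)$. Every depth-$n$ box with $z_B\in A$ is contained in a terminal box. Hence
$$\begin{aligned}
\int_Af\,(f-K_Af)&=\mathbb E\sum_{B\text{ terminal}}V(B)\ \ge\ \mathbb E\sum_{B\text{ of depth }n}1\{z_B\in A\}V(B)\\
&=\mathbb E\sum_{B\text{ of depth }n}\frac{|A\cap B|}{|B|}V(B)=\frac12\iint_{A\times A}M_n(x,y)(f(x)-f(y))^2dx\,dy,
\end{aligned}$$
where the last step uses (A1). Integrating these statements over $v\in(0,\infty)$ completes the proof. ∎

## A2 Proofs for Section 3

### A2.1 Proof of Proposition 3

Let $(X,Y)$ be a stationary transition. Then
$$\mathcal E(1_S)=\Pr(X\in S,Y\notin S)\le\int_a^bh_1+\Pr(X_1<a,\ Y_1>b).$$
Apply Proposition 2 to the last term, and bound $\min\{H(x),H(y)\}$ by $\sqrt{H(x)H(y)}$. The $n$th integral then factors over the coordinates.

For $x_1<a$ and $y_1>b$, inequality (2) gives $m_n(x_1,y_1)\le\tau^n/n!$. Since $\int\sqrt{h_1}\le1$, the first coordinate contributes at most $\tau^n/n!$. Each other coordinate contributes $1-\delta_n(h_d)$. Therefore
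$$\Pr(X_1<a,\ Y_1>b)\le\sum_{n\ge0}\frac{\tau^n}{n!}\exp\Big(-\sum_{d\ge2}\delta_n(h_d)\Big).$$
For $n<N$ use $\delta_n\ge\delta_N$. For the remaining terms use $\sum_{n\ge N}\tau^n/n!\le e^\tau\tau^N/N!$. This proves (3).

Testing with $1_S$ gives $1/\operatorname{gap}(K)\ge p(1-p)/F_N$. The integrated autocorrelation time is the mean of $(1+u)/(1-u)$ under the normalized spectral measure of $1_S-\Pi(S)$. That measure lies in $[0,1]$ and has mean $1-\mathcal E(1_S)/(p(1-p))$. Jensen's inequality gives the same lower bound.

Finally, let $S'$ be whichever of $S$ and $S^c$ has mass $p$, and start from $\mu=\Pi(\cdot\mid S')\le\Pi/p$. The chain leaves $S'$ within $t$ steps with probability at most $tF_N/p$. Its distance from $\Pi$ is thus at least $1/2-tF_N/p$, so $T\ge p/(4F_N)$.

For the last assertion take $N=\lfloor\log_2\Delta-2\log_2\log\Delta\rfloor$. Proposition 1 gives $\sum_{d\ge2}\delta_N(h_d)\ge(\log\Delta)^2$, and Stirling's formula finishes the proof. ∎

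### A2.2 Verification of Conditions 1

**Lemma A3.** *Let $h$ have a hole. If $\sqrt h$ is Lipschitz, then $\delta_n(h)\asymp2^{-n}$. If $\sqrt h$ is piecewise Lipschitz with finitely many pieces and at least one jump in $(0,1)$, then $\delta_n(h)\asymp(2/3)^n$.*

**Proof.** The first claim follows from Lemma A1 and Proposition 1.

For the second, fix $c\in(0,1)$ and put $\chi_n(c)=\int_0^c\int_c^1m_n(x,y)\,dy\,dx$. On the region $x<c<y$, $0<\varphi<\pi$, we have $r\asymp(y-x)^2+\varphi^2$. Indeed, the denominator in (A3) lies in $[c(1-c),1]$, and the second term has order $\varphi^2$ when $y-x$ is small. The part of this region with $r<t$ therefore has volume of order $t^{3/2}$ for $0<t\le1$. By (2), for $n\ge1$,
$$\chi_n(c)\asymp\int_0^\infty\frac{u^{n-1}}{(n-1)!}e^{-3u/2}du=(2/3)^n.$$

Write $\sqrt h$ as a Lipschitz function plus a nonzero step function $\sum_ia_i1_{(c_i,1)}$. Consider the seminorm given by $\|f\|_n^2=\frac12\iint m_n(x,y)(f(x)-f(y))^2$. The Lipschitz part has squared seminorm $O(2^{-n})$. The step function has squared seminorm $\sum_ia_i^2\chi_n(c_i)+O(2^{-n})$, because crossing two distinct jumps has probability $O(2^{-n})$ by Lemma A1. The triangle inequality gives the result. ∎

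### A2.3 Proof of Proposition 4

For fixed $\tau>0$ and $n=\nu+O(\sqrt\nu)$, Stirling's formula gives
$$n!/\tau^n=(\nu/(e\tau))^\nu D^{o(1)}. \tag{A4}$$

For the lower bound, apply Proposition 3 to the hole attaining $\tau_*$, with $N=\lfloor\nu-\sqrt\nu\rfloor$. Conditions 1 give $(D-1)\delta_N(h)\ge\lambda^{\sqrt\nu}\nu^{-O(1)}$, which exceeds $\nu^2$ for large $D$. Thus $F_N=O(\tau_*^N/N!)$, and (A4) applies.

For the upper bound, take $n=\lceil\nu+\sqrt\nu\rceil$, so that $\delta_n(h)=o(1/D)$. Fix $0<\tau_1<\tau_2<\tau_*$ and an integer $j\ge1$. Constants below may depend on these and on $h$, $W$ and $\varepsilon$. We prove a weak Poincaré inequality, in the sense used by Andrieu et al. (2022). Write $\operatorname{Var}_df$ for the conditional variance of $f$ given all coordinates except the $d$th.

*Step 1: moving one coordinate across holes.* Define $\omega$ and $\omega_*$ by $-2\log\sin\omega=\tau_2$ and $-2\log\sin\omega_*=\tau_*$, so that $\omega>\omega_*$. Partition $(0,1)$ into finitely many intervals of angular length at most $(\omega-\omega_*)/2$. Let $C_1<\dots<C_k$ be those of positive mass, refining the partition if necessary so that $k\ge2$.

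The space between $C_i$ and $C_{i+1}$, if any, lies in a hole. Hence $E_i=C_i\cup C_{i+1}$ has angular diameter at most $\omega$. By part 3 of Lemma A2,
$$m_n\ge\kappa q,\qquad q(x,y)=\frac1k\sum_{i<k}1_{E_i}(x)1_{E_i}(y)\le1,\qquad \kappa=\frac{c\,\tau_1^n}{n!}=o(1/D).$$

For univariate functions $f_1$ and $f_2$, put $V_i=\min_c\int_{E_i}h\,(f_1-c)^2$, with minimizer $c_i$. Since $(c_i-c_{i+1})^2\int_{C_{i+1}}h\le2(V_i+V_{i+1})$, we have $\operatorname{Var}_hf_1\le C\sum_iV_i$. Use $\min\{h(x),h(y)\}\ge h(x)h(y)/\sup h$ and integrate first in $x$ to obtain
$$\iint q(x,y)\min\{h(x),h(y)\}(f_1(x)-f_2(y))^2dx\,dy\ge c'\operatorname{Var}_hf_1. \tag{A5}$$

*Step 2: adding the contributions of the coordinates.* Put $m'=m_n-\kappa q\ge0$. Expanding the product gives
$$M_n(x,y)\ge\kappa\sum_dq(x_d,y_d)\prod_{l\ne d}m'(x_l,y_l).$$
Let $H'$ be the product of $D-1$ copies of $h$. For each $d$,
$$\min\{H(x),H(y)\}\ge\min\{h(x_d),h(y_d)\}\min\{H'(x_{-d}),H'(y_{-d})\}.$$
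Apply (A5) with $x_{-d}$ and $y_{-d}$ held fixed. With $X\sim\Pi$, Proposition 2 gives
$$\mathcal E(f)\ge\frac{c'\kappa}2\sum_d\mathbb E\big[\rho(X_{-d})\operatorname{Var}_df\big], \tag{A6}$$
where
$$\rho(u)=\int\prod_lm'(u_l,u'_l)\,\min\{1,H'(u')/H'(u)\}\,du'.$$

*Step 3: $\rho$ is rarely small.* Let $\tilde m$ be the restriction of $m'$ to pairs with $h(x)>0$ and $h(y)/h(x)\in[\frac12,2]$. This kernel is symmetric. Put $w(x)=\int\tilde m(x,y)dy\le1$. On the excluded pairs, $h(x)\le12(\sqrt{h(x)}-\sqrt{h(y)})^2$. Hence
$$\int h\,(1-w)\le\kappa+24\delta_n(h)=o(1/D). \tag{A7}$$
The set $G=\{w\ge\frac12\}$ therefore satisfies $\Pi(G^D)\to1$.

For $u\in G^{D-1}$, draw $Y_l$ independently with densities $\tilde m(u_l,\cdot)/w(u_l)$, and put $R=\prod_lh(Y_l)/h(u_l)$. Then $\rho(u)\ge\mathbb E\min(1,R)\prod_lw(u_l)$. By Jensen's inequality,
$$\rho(u)^{-j}\le(1+\mathbb ER^{-j})\prod_lw(u_l)^{-j}.$$
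It follows that $\int_{G^{D-1}}H'\rho^{-j}\le I_0^{D-1}+I_j^{D-1}$, where
$$I_i=\int_G\int h(x)\,w(x)^{-j-1}\,\tilde m(x,y)\Big(\frac{h(x)}{h(y)}\Big)^i dy\,dx,\qquad i\in\{0,j\}.$$

On $G$ we have $w^{-j-1}\le1+C(1-w)$. By (A7), deleting the factor $w^{-j-1}$ changes $I_i$ by $o(1/D)$. After deleting it, extend the integral to all $x$ and symmetrize in $x$ and $y$. For $t\in[\frac12,2]$,
$$t^{-i}+t^{i+1}\le1+t+C(1-\sqrt t)^2,$$
because $t^{-i}+t^{i+1}-1-t$ and its derivative vanish at $t=1$. Taking $t=h(y)/h(x)$ yields
$$I_i\le1+C\delta_n(h)+o(1/D)=1+o(1/D).$$
Thus $\int_{G^{D-1}}H'\rho^{-j}\le3$ for large $D$. Markov's inequality gives
$$\Pr\big(X_{-d}\in G^{D-1},\ \rho(X_{-d})<D^{-2/j}\big)\le3D^{-2}. \tag{A8}$$

*Step 4: mixing.* The Efron–Stein inequality (Efron and Stein, 1981) states that $\operatorname{Var}f\le\sum_d\mathbb E\operatorname{Var}_df$ under any product measure. Applied to $\Pi(\cdot\mid G^D)$, it implies
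$$\min_c\int_{G^D}(f-c)^2d\Pi\le\sum_d\mathbb E\big[1\{X_{-d}\in G^{D-1}\}\operatorname{Var}_df\big].$$
Combining this with (A6) and (A8), we find for bounded $f$ that
$$\operatorname{Var}_\Pi f\le\frac{2D^{2/j}}{c'\kappa}\,\mathcal E(f)+\Big(\frac3D+4\big(1-\Pi(G^D)\big)\Big)\|f\|_\infty^2. \tag{A9}$$

Let $\mu\le W\Pi$, and let $f_t=K^tf_0$ be the density of $\mu K^t$ relative to $\Pi$. Then $\|f_t\|_\infty\le W$. Since $K$ is positive semidefinite,
$$\mathcal E(f_t)\le\|f_0\|_2^2\sup_{0\le u\le1}u^{2t}(1-u)\le\frac W{2t}.$$
By (A9),
$$4\|\mu K^t-\Pi\|_{\rm TV}^2\le\operatorname{Var}_\Pi f_t\le \frac{WD^{2/j}}{c'\kappa t}+o(1),$$
uniformly in $\mu$ and $t$. Hence $T=O(D^{2/j}n!/\tau_1^n)$. By (A4), this is at most $(\nu/(e\tau_*))^\nu$ times $D$ raised to the power
$$\frac2j+\frac{\log(\tau_*/\tau_1)}{\log\lambda}+o(1).$$
Since $j$ may be arbitrarily large and $\tau_1$ arbitrarily close to $\tau_*$, (4) follows. ∎

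### A2.4 Proof of Proposition 5

Elliptical slice sampling proposes $\theta'=\theta\cos\varphi+\xi\sin\varphi$ with $\xi\sim\mathcal N(0,I_D)$, and shrinks an arc of angles around $0$. Its free angles are independent of $\theta$, $\xi$ and the slice level. They can be generated from independent uniform points on the circle. A point $\varphi\in(-\pi,\pi)$ is retained only if one of the two arcs joining it to $0$ contains no earlier point. The expected number of free angles per unit length is therefore at most
$$\frac1{2\pi}\sum_{k\ge0}\Big[\Big(1-\frac{|\varphi|}{2\pi}\Big)^k+\Big(\frac{|\varphi|}{2\pi}\Big)^k\Big]\le\frac2{|\varphi|}.$$

As in Section A2.1, we bound the stationary probability of crossing the hole $(a,b)$ by summing over free proposals and replacing the minimum of the two densities by their geometric mean. For fixed $\varphi$, the resulting integral factors over independent pairs of standard normals with correlation $\cos\varphi$.

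Let $c_k$ be the orthonormal Hermite coefficients of $\sqrt{h\circ\Phi}$, so that $\sum_kc_k^2=1$. This function is not even, so $c_k\ne0$ for some odd $k$. Each coordinate $d\ge2$ thus contributes
$$0\le\sum_kc_k^2\cos^k\varphi\le1-c\varphi^2\qquad(|\varphi|\le\pi)$$
for some $c>0$. The first coordinate must move by at least $w=\Phi^{-1}(b)-\Phi^{-1}(a)$. Its increment is a centered normal with variance at most $\varphi^2$, so it contributes at most $e^{-w^2/(2\varphi^2)}\sup h$. The crossing probability is at most
$$\sup h\int_{-\pi}^\pi\frac2{|\varphi|}\exp\Big(-c(D-1)\varphi^2-\frac{w^2}{2\varphi^2}\Big)d\varphi\le Ce^{-w\sqrt{c(D-1)}}.$$
Here we used $c(D-1)\varphi^2+w^2/(4\varphi^2)\ge w\sqrt{c(D-1)}$. The mixing-time argument of Section A2.1 now applies. ∎

## A3 Proof of Proposition 6

*Upper bound.* Put $\zeta=n/L$, which is at most $1/3$ for large $D$. Fix a coordinate $d$, and write points as $(s,u)$ with $s$ in that coordinate.

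For each $u$, the function $U(\cdot,u)$ extends continuously to $[0,1]$ and has a maximizer. Choose an interval $I(u)\subset[\zeta,1-\zeta]$ of length $\zeta$ whose points all lie within $2\zeta$ of the leftmost maximizer. For $t\in I(u)$ and all $s$, the gradient bound and part 2 of Lemma A2 give
$$H(t,u)\ge e^{-2n}H(s,u),\qquad m_n(s,t)\ge\zeta^n/n!\ge L^{-n}.$$

Let $u'=u+\xi$ be the $n$th free proposal in the other coordinates. Put $\eta=D2^{-n}\le1/(16L^2)$ and $g=\nabla_uU(t,u)$. The components of $\xi$ are independent, so Lemma A1 gives
$$\mathbb E|\xi|^2\le\eta,\qquad \mathbb E(g\cdot\xi)^2\le L^2\eta+L^2\eta^2.$$
By Taylor's theorem,
$$\mathbb E|U(t,u')-U(t,u)|\le L\sqrt\eta+L\eta+\tfrac12L^2\eta\le\tfrac12.$$
With probability at least $1/2$, therefore, $H(t,u')\ge e^{-1}H(t,u)$. On that event,
$$\min\{H(s,u),H(t,u')\}\ge e^{-2n-1}H(s,u)\quad\text{for every }s.$$

Restrict the integral defining $\mathcal E_n$ to $t\in I(u)$ and to this event, and integrate first in $s$. Since $f(t,u')$ does not depend on $s$,
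$$\begin{aligned}
\mathcal E_n(f)&\ge\frac\zeta4e^{-2n-1}L^{-n}\int\min_c\int H(s,u)(f(s,u)-c)^2ds\,du\\
&\ge(e^2L)^{-n-1}\,\mathbb E\operatorname{Var}_df.
\end{aligned}$$
The Gibbs form is $\mathcal E_{\rm G}(f)=D^{-1}\sum_d\mathbb E\operatorname{Var}_df$. Averaging over $d$ and applying Proposition 2 proves the comparison, and with it the upper bound in (5).

*Lower bound.* The density (6) belongs to $\mathcal C(D,L)$. It is a product, so $\operatorname{gap}(K_{\rm G})=1/D$. Let $h_2\propto e^{\sin(Lx)}$ be its marginal for $d\ge2$, and put
$$N=\lfloor\log_2(DL^2)-4\log_2\log D\rfloor,\qquad w=e^{-N/4}/\sqrt5.$$
Because $L\le D$ and $3/\log2>4$, we have $N\ge4\log L$ for large $D$. Hence $w\le1/L$.

Suppose that $x,y\in[\frac14,\frac34]$, $|x-y|\le w$ and $0\le\varphi\le w$. Then (A3) gives $r\le4w^2+w^2/4\le e^{-N/2}$. For these pairs, (2) yields
$$m_N(x,y)\ge\frac w\pi\,\frac{(N/2)^N}{N!}.$$
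Over the same pairs, the integral of $(\sqrt{h_2(x)}-\sqrt{h_2(y)})^2$ is at least a constant times that of $(\sin Lx-\sin Ly)^2$. Since $w\le1/L$, the latter integral is at least a constant times $L^2w^3$. By Stirling's formula,
$$\delta_N(h_2)\ge cL^2w^4\frac{(N/2)^N}{N!}\ge\frac{c'L^22^{-N}}{\sqrt N},$$
with absolute constants $c,c'>0$. Thus $(D-1)\delta_N(h_2)\ge(\log D)^3\ge N\log L$ for large $D$.

Apply Proposition 3 with $a=N\log L/L$ and $b=1-a$. Since $L\ge(\log D)^2$, we have $a\to0$ uniformly. Moreover,
$$\int_a^bh_1=\frac{\sinh(L(\frac12-a))}{\sinh(L/2)}\le e^{-La}=L^{-N},\qquad \tau(a,b)=-2\log(1-2a)\le8a,$$
and $p\to1/2$. Using $N!\ge(N/e)^N$ in (3), we obtain
$$\operatorname{gap}(K)\le C\Big(\frac{8e\log L}{L}\Big)^N=L^{-(1-o(1))\log_2(DL^2)}.$$
The factor $1/D$ from the Gibbs gap is absorbed in the $o(1)$ term because $L\to\infty$. ∎

## A4 Proof of Proposition 7

The lower bound follows from (1). For the upper bound, fix $D$ and let $S=A_j^D$. For $s\in A_j$ put
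$$p_n(s)=\int_{A\setminus A_j}m_n(s,y)\,dy,\qquad q_n(s)=\int_{A_j}m_n(s,y)\,dy.$$
The chain leaves $S$ only if some free proposal lies in $A^D\setminus S$. Such a proposal either has no coordinate in $A_j$ or has coordinates in both $A_j$ and $A\setminus A_j$.

*No coordinate in $A_j$.* For $i\ne j$, the intervals $A_i$ and $A_j$ are at distance at least $2^{-\min(i,j)-2}$. Since $s\le2^{-9}$, part 1 of Lemma A2 gives
$$\sum_{n\ge1}p_n(s)=\int_{A\setminus A_j}\Big(\frac1{|s-y|}-1\Big)dy\le\log\frac{1-s}{\frac12-s}-\frac12+\sum_{i\ge10}2^{2-19i}<\frac14.$$
From any $x\in S$, this case therefore has probability at most
$$\sum_{n\ge0}\prod_dp_n(x_d)\le\alpha^D+\prod_d\sum_{n\ge1}p_n(x_d)\le\alpha^D+4^{-D}.$$

*Coordinates in both sets.* By (2) and part 1 of Lemma A2, $p_n(s)\le(2(j+2)\log2)^n/n!$. Also
$$m_n(s,y)\le4^ne^{\tau(s,y)/4}\le4^n|s-y|^{-1/2},$$
so $q_n(s)\le4^{n+1}2^{-10j}$. A union bound over $n$ and over pairs of coordinates bounds the probability of this case by
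$$D^2\sum_n\sup p_n\,\sup q_n\le4D^2\,2^{-10j}\,2^{8(j+2)}.$$

As $j\to\infty$, this last quantity and $\Pi(S)$ both tend to zero. The spectral gap is at most $\sup_{x\in S}K(x,S^c)/(1-\Pi(S))$, so $\operatorname{gap}(K)\le\alpha^D+4^{-D}$. ∎
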